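# The Complexity of Implicit Matrix Factorization: Only the Unweighted Loss Is Tractable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Implicit matrix factorization (IMF) fits a low-rank model to binary feedback, with weight 1 on the set $S$ of observed entries and weight $\alpha$ on the rest. Ran et al. advocate $\alpha=1$ for differential privacy, because the quadratic part of the loss then has zero sensitivity. We ask what an efficient algorithm could gain by keeping $\alpha<1$. We prove that for every fixed $\alpha\in(0,1)$, minimizing the IMF loss is NP-hard at every fixed rank, including rank one, even up to an additive error $|S|^{1-\delta}$. When the rank is part of the input, we determine the best achievable error up to an absolute constant. Training with $\alpha=1$ loses at most $(1-\alpha)|S|$, and losing at most $c(1-\alpha)|S|$ is NP-hard. Thus the weight chosen for privacy is, in the worst case and up to a constant factor, as good a route to the weighted optimum as any polynomial-time method.**

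## I. Introduction

Recommender systems often observe only which items each user has interacted with. Implicit matrix factorization (IMF) fits a low-rank matrix to this binary feedback by weighted least squares [2], [3], [4]. A missing interaction is weak evidence, so the zeros receive a weight $\alpha$ below the weight 1 of the ones.

Ran et al. [1] study IMF under differential privacy (DP). They rewrite the objective as a *complementary loss*, whose second-order coefficients have sensitivity proportional to $1-\alpha$. Their best scheme sets $\alpha=1$ and leaves these coefficients unperturbed. This saves noise, but it abandons the weighting that defines IMF. Their utility bounds concern one item with the user profiles held fixed, so they do not measure this cost.

In this work we ask how much better an efficient algorithm could do on the weighted loss than by setting $\alpha=1$.

General hardness results for weighted low-rank approximation do not answer this question. In IMF the weights are fixed by the data and have a constant ratio. The reduction of Gillis and Glineur [5] gives the *zeros* a weight that grows with the input, which forces a rank-one fit onto a biclique. IMF weights the zeros less than the ones, and both endpoints $\alpha=0$ and $\alpha=1$ are easy.

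We show that every weight in between is hard, using two observations. First, the score of a very active user on a very popular item can far exceed 1. An observed interaction between them then acts as a penalty, and such penalties encode independent sets at rank one. Second, the unweighted loss depends only on second moments of the feedback, whereas any weighting brings in third moments. These can encode three-dimensional matching while the second moments reveal nothing.

Our contributions are as follows, where $S$ is the set of observed entries.

1) For every fixed $\alpha\in(0,1)$, rank $d\ge1$ and $\delta>0$, it is NP-hard to minimize the loss within $|S|^{1-\delta}$ (Theorem 2). To our knowledge, this is the first hardness result for the IMF objective with a fixed weight. It holds even for the weights $1$ and $0.999$.
2) When $d$ is part of the input, it is NP-hard to minimize the loss within $c(1-\alpha)|S|$, for an absolute constant $c>0$ (Theorem 3).
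3) Training with $\alpha=1$ matches this bound up to the constant, and it does so privately on large inputs (Theorem 1 and Corollary 1). Theorem 3 uses growing rank and light regularization, and we show that both are needed (Theorem 4).

Section II states the problem. Section III analyzes the choice $\alpha=1$. Section IV constructs the hard instances, and Section V derives the main theorems. Section VI discusses related work, and Section VII concludes. The longer proofs are in the appendix.

## II. Preliminaries and Problem Formulation

### A. Implicit Matrix Factorization

There are $n$ users and $m$ items, and $N=n+m$. The feedback is $Y\in\{0,1\}^{n\times m}$, and $S$ is the set of its ones. The profiles $p_u,q_i\in\mathbb R^d$ are the columns of $P$ and $Q$, and the predictions are $X=P^TQ$. The complementary loss with its frequency-based regularizer [1, Eqs. (13)–(14)] is

$$L_{\alpha,\lambda}(P,Q)=\sum_{u,i}\big(\alpha+(1-\alpha)y_{ui}\big)\Big[(x_{ui}-y_{ui})^2+\lambda\|p_u\|^2+\lambda\|q_i\|^2\Big].\tag{1}$$

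Our $\alpha$ is $\alpha_0$ in [1]. We usually write $L_\alpha$, and denote its minimum by $\mathrm{OPT}_\alpha$. Zero profiles give $\mathrm{OPT}_\alpha\le|S|$. At $\alpha=0$, one common profile minimizes every term, so we assume $\alpha\in(0,1]$.

The original loss of [4], which is Eqs. (1)–(2) of [1], has a parameter $\beta>0$:

$$L^{\rm O}_{\beta,\lambda}=\sum_{S}(x_{ui}-1)^2+\beta\sum_{u,i}x_{ui}^2+\lambda\sum_{u,i}(y_{ui}+\beta)(\|p_u\|^2+\|q_i\|^2).$$

Expanding the squares shows that, for $\alpha=\beta/(1+\beta)$,

$$(1+\beta)L^{\rm O}_{\beta,\lambda}(P,Q)=L_{\alpha,(1+\beta)\lambda}\big(\sqrt{1+\beta}\,P,\sqrt{1+\beta}\,Q\big)+\beta|S|.\tag{2}$$

The original loss therefore always corresponds to some $\alpha<1$, and our hardness results transfer to it for every fixed $\beta>0$.

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $J$ for an all-ones matrix. All projections are orthogonal.

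### B. Differential Privacy

*Definition 1 ([6]):* An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(Y)\in O]\le e^\varepsilon\Pr[\mathcal A(Y')\in O]$ for every event $O$ and all $Y,Y'$ that differ in one entry.

This is the neighboring relation used in the privacy proof of [1]. Our lower bounds hold whether or not the algorithm is private.

### C. Problem Formulation

*Problem 1:* Fix a rational $\alpha\in(0,1]$. Given $Y$, $d$ and $\lambda$, find profiles with small *excess loss* $L_\alpha(P,Q)-\mathrm{OPT}_\alpha$.

We call an excess loss *NP-hard to achieve* if one call to any procedure achieving it lets us decide an NP-hard problem in polynomial time. This rules out deterministic polynomial-time algorithms unless P = NP. It also rules out randomized ones with success probability $2/3$ unless NP ⊆ BPP.

For $\delta\in(0,1)$, a regularization rule $\lambda=\lambda(N)$ is *$\delta$-light* if it is computable in polynomial time and $0\le\lambda\le N^{-\delta}$. This includes $\lambda=0$.

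## III. A Strawman Solution: Ignoring the Weight

At $\alpha=1$ the loss is $\|Y-P^TQ\|_F^2+\lambda(m\|P\|_F^2+n\|Q\|_F^2)$. It is minimized by keeping the top $d$ singular values of $Y$ and soft-thresholding them at $\lambda\sqrt{nm}$ [7]. This takes polynomial time to any required precision. The strawman returns this solution whatever $\alpha$ is.

*Theorem 1:* For all $\alpha\in(0,1]$, $\lambda\ge0$ and $d$, the strawman has excess loss at most $(1-\alpha)|S|$. For $\varepsilon\le1$, it has a polynomial-time $\varepsilon$-DP version with expected excess loss

$$(1-\alpha)|S|+O\Big(\sqrt{dN|S|}/\varepsilon+dN/\varepsilon^2\Big).$$

*Proof:* Eq. (1) gives $\alpha L_1\le L_\alpha\le L_1$. Hence, for all profiles,

$$L_\alpha-\mathrm{OPT}_\alpha\le L_1-\alpha\,\mathrm{OPT}_1\le(L_1-\mathrm{OPT}_1)+(1-\alpha)|S|.$$

This proves the first claim.

For the second, apply randomized response to each entry and remove the bias. The result $Y+E$ is $\varepsilon$-DP. The entries of $E$ are independent, centered and of size $O(1/\varepsilon)$, so $\mathbb E\|E\|_{\rm op}^2=O(N/\varepsilon^2)$ [8, Theorem 4.4.5]. Let $\hat X$ and $X^*$ be the strawman's predictions on $Y+E$ and on $Y$. Comparing them in the objective for $Y+E$ shows that the private profiles satisfy

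$$L_1-\mathrm{OPT}_1\le2\langle E,\hat X-X^*\rangle\le2\sqrt d\,\|E\|_{\rm op}\big(\|\hat X\|_F+\|X^*\|_F\big).$$

Finally, $\|X^*\|_F\le\sqrt{|S|}$, and Weyl's inequality gives $\|\hat X\|_F\le\sqrt{|S|}+\sqrt d\|E\|_{\rm op}$. ■

**Remark.** The strawman does not use $\alpha$ at all, so one might expect to improve on it substantially. The next two sections show that only the constant can be improved.

## IV. The Hard Instances

### A. Overview

We first pass from binary feedback to click probabilities. For $R\in[0,1]^{a\times b}$, let $|R|$ be the sum of its entries, and define the *gain*

$$G_R(X)=\sum_{u,i}\Big[2R_{ui}x_{ui}-\big(\alpha+(1-\alpha)R_{ui}\big)x_{ui}^2\Big],\qquad g_d(R)=\max_{\operatorname{rank}X\le d}G_R(X).$$

For binary $Y$ and $\lambda=0$ we have $L_\alpha=|S|-G_Y(X)$. Section IV-B shows that binary matrices simulate any $R$. Sections IV-C and IV-D give two families of matrices $R$ for which $g_d(R)$ is hard to estimate. In both, the unweighted problem has a large set of nearly optimal solutions, and the weighting poses a hard problem on that set.

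### B. From Click Probabilities to Binary Feedback

Let $t$ be a prime and $K=t^2$. The matrix $Y(R,t)$ has rows $(u,j)$ and columns $(i,k)$, where $j,k\in\mathbb F_t^2$. Its entry is 1 exactly when

$$(j\cdot k\bmod t)<tR_{ui}.$$

Each entry of $R$ thus becomes a pseudorandom $K\times K$ block.

*Lemma 1:* Let $\Gamma=34(a+b)^2\sqrt d/\alpha^2$. The instance $Y(R,t)$ satisfies

$$\Big|\frac{|S|}{K^2}-|R|\Big|\le\Gamma t^{-1/2},\qquad\Big|\frac{|S|-\mathrm{OPT}_\alpha}{K^2}-g_d(R)\Big|\le\Gamma(t^{-1/2}+\lambda).$$

*Proof:* See Appendix A. ■

### C. Hubs and Crowds

Take a graph on $r$ vertices, and let $M$ be its adjacency matrix plus the identity. Let $\ell\ge2$ be an integer. We divide the users into classes. Each vertex $v$ has a *crowd* of $\ell^4$ users and a single *hub* user. There are also $d-1$ *pads* of $\ell^4$ users each. The items are divided in the same way. The matrix $R$ is symmetric, and it is zero outside the following blocks.

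| Block | Value of $R$ |
|---|---|
| pad $j$ with pad $j$ | $5/\ell^3$ |
| crowd $v$ with crowd $v$ | $3/\ell^3$ |
| crowd $v$ with hub $v$ | $2/\ell$ |
| hub $v$ with hub $w$ | $\alpha M_{vw}/(50r^2)$ |

The first three kinds of block are large and sparse. They determine the singular vectors and barely affect the weights. The last kind is too small to affect the singular vectors, but it penalizes adjacent hubs whose profiles are both large.

*Lemma 2:* Fix $\alpha\in(0,1)$ and $d\ge1$. Given the graph and an integer $2\le k\le r$, one can compute in polynomial time an integer $\ell\le\mathrm{poly}(r)$ and rationals $g_0$ and $\Lambda\ge1/\mathrm{poly}(r)$ with the following property. If the graph has an independent set of size $k$, then $g_d(R)\ge g_0$. Otherwise $g_d(R)\le g_0-\Lambda$.

*Proof:* See Appendix B. ■

### D. Third Moments

A *triple system* is a family of 3-element subsets of $\{1,\dots,r\}$. Two distinct elements are *neighbors* if they lie in a common triple. A *packing* is a set of disjoint triples, and it is *perfect* if it covers every element. We call the system *clean* if no two elements of a triple have a common neighbor outside that triple. In a clean system, two triples share at most one element.

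*Lemma 3:* There are constants $B$ and $\eta_1>0$ for which the following is NP-hard. The input is a clean system on $r$ elements, with $3\mid r$ and each element in at most $B$ triples. The task is to distinguish:

- YES: there is a perfect packing;
- NO: every packing leaves at least $\eta_1r$ elements uncovered.

*Proof:* See Appendix C. ■

For a projection $\Pi$ on $\mathbb R^r$, define the following sum over the triples of the system:

$$\Phi(\Pi)=2\sum_{\{u,v,w\}}\big(\Pi_{uv}\Pi_{uw}+\Pi_{uv}\Pi_{vw}+\Pi_{uw}\Pi_{vw}\big).$$

The next lemma shows that arbitrary subspaces cannot imitate a perfect packing.

*Lemma 4:* In the YES case, some projection of rank $r/3$ has $\Phi(\Pi)=2r/9$. In the NO case, every projection satisfies

$$\Phi(\Pi)\le\tfrac13\operatorname{tr}\Pi+\tfrac r9-\eta_2r,$$

where $\eta_2\in(0,1)$ is an absolute rational constant.

*Proof:* See Appendix D. ■

We now build feedback whose gain contains $\Phi$. Color the triples greedily with $3B$ colors, so that each color class is a packing. Put $\gamma=1/(3B)$. Choose a color uniformly. Independently, choose $\sigma\in\{\pm1\}^r$ from an explicit 6-wise independent family of size $\mathrm{poly}(r)$ [9]. Set $s=\sigma$, except that $s_w=-\sigma_u\sigma_v$ for each triple $u<v<w$ of the chosen color.

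A product of one, two or three distinct coordinates of $s$ is, up to sign, a product of at most six coordinates of $\sigma$. It is constant only when the coordinates form a triple of the chosen color, and it then equals $-1$. Therefore

$$\mathbb Es=0,\qquad\mathbb Ess^T=I,\qquad\mathbb E[s_us_vs_w]=\begin{cases}-\gamma&\text{if }\{u,v,w\}\text{ is a triple},\\0&\text{otherwise.}\end{cases}\tag{3}$$

The matrix $R$ has one row for each element and one column for each of the $b\le\mathrm{poly}(r)$ equally likely outcomes. We set

$$R_{us}=\rho(1+\theta s_u),\qquad\rho=\frac{\alpha}{1+\alpha},\qquad\theta=\frac{\gamma\eta_2}2,\qquad d=\frac r3+1.$$

Here $\theta$ is an absolute constant, the entries lie in $[0,1]$, and $|R|=\rho rb$.

*Lemma 5:* Let $\alpha\in(0,1)$ and $r\ge12/((1-\alpha)\theta^2)$. Put $\Lambda=(1-\alpha)\theta^4|R|/32$. There is an explicit rational $g_0$ such that $g_d(R)\ge g_0$ in the YES case and $g_d(R)\le g_0-\Lambda$ in the NO case.

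*Proof:* See Appendix E. ■

## V. Theoretic Analyses

### A. Hardness Analysis

*Theorem 2:* Fix $\alpha\in(0,1)$, $d\ge1$, $\delta\in(0,1)$ and a $\delta$-light rule for $\lambda$. It is NP-hard to achieve excess loss $|S|^{1-\delta}$.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Fix $\alpha\in(0,1)$, $\delta\in(0,1)$ and a $\delta$-light rule for $\lambda$. It is NP-hard to achieve excess loss $c(1-\alpha)|S|$, even on inputs with $d\le N^\delta$ and $|S|\ge N^{2-\delta}$.

*Proof of both theorems:* Take $(R,d,g_0,\Lambda)$ from Lemma 2 or Lemma 5, respectively. The size condition in Lemma 5 can be met by taking disjoint copies of the system. In both cases $a$, $b$, $d$, $1/\Lambda$ and $1/|R|$ are polynomially bounded. We can therefore choose a polynomially large prime $t$ with

$$\Gamma(t^{-1/2}+t^{-2\delta})\le\min\{\Lambda/8,\ |R|/2\}.$$

Form $Y(R,t)$. It has $N=(a+b)K\ge t^2$, so $\lambda\le t^{-2\delta}$.

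Suppose we are given profiles with excess loss at most $\Lambda K^2/2$. Compute $V=(|S|-L_\alpha(P,Q))/K^2$. By Lemma 1, $V\ge g_0-5\Lambda/8$ if $g_d(R)\ge g_0$, and $V\le g_0-7\Lambda/8$ if $g_d(R)\le g_0-\Lambda$. So this excess loss is NP-hard to achieve.

For Theorem 2, we have $|S|^{1-\delta}\le abK^{2-2\delta}\le\Lambda K^2/2$ once $t$ is a sufficiently large polynomial.

For Theorem 3, let $c=\theta^4/128$. Lemma 1 gives $K^2|R|/2\le|S|\le2K^2|R|$, so $c(1-\alpha)|S|\le\Lambda K^2/2$. The conditions $d\le N^\delta$ and $|S|\ge N^{2-\delta}$ also hold once $t$ is a sufficiently large polynomial. ■

Since $\mathrm{OPT}_\alpha\le|S|$, Theorem 3 also excludes the approximation ratio $1+c(1-\alpha)$. The strawman has ratio at most $1/\alpha$. Hence the best possible ratio is $1+\Theta(1-\alpha)$ for $\alpha\in[1/2,1)$, unless P = NP.

*Corollary 1:* Fix $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and a $0.1$-light rule for $\lambda$. Consider inputs with $d\le N^{0.1}$ and $|S|\ge N^{1.9}$. Private training with weight 1 has expected excess loss at most $(1+o(1))(1-\alpha)|S|$. Unless NP ⊆ BPP, no polynomial-time algorithm, private or not, guarantees expected excess loss $(c/3)(1-\alpha)|S|$.

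*Proof:* On these inputs $dN/|S|\to0$, so Theorem 1 gives the first claim. The second follows from Theorem 3 and Markov's inequality. ■

### B. Tightness Analysis

Theorem 2 has a gap slightly below $|S|$, and Theorem 3 uses growing rank and vanishing $\lambda$. Standard sampling techniques show that these features cannot be removed, unless NP ⊆ BPP.

*Theorem 4:* Fix $\alpha\in(0,1)$ and $\eta>0$. Excess loss $\eta|S|$ is achievable in randomized polynomial time in each of these cases:

(a) $d$ is fixed and $\lambda=0$;

(b) $\lambda>0$ is fixed and $d$ is arbitrary.

*Proof:* See Appendix F. ■

## VI. Related Work

The weighted objective for implicit feedback is due to Hu et al. [2] and Pan et al. [3], and Rendle et al. [4] studied the form used in [1]. Ayoub et al. [10] found empirically that unweighted training can match weighted training for large models. Our results concern the training loss in the worst case, and make no claim about ranking quality.

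Srebro and Jaakkola [11] observed that nonuniform weights create local minima. The closest earlier result is that of Gillis and Glineur [5], who proved that weighted rank-one approximation is NP-hard. In our notation, their instances with positive weights have $\alpha$ polynomially *large*, and their gap is inverse polynomial. Razenshteyn et al. [12] gave algorithms for structured weights, and a constant-factor lower bound under an average-case assumption. Hardness results for matrix completion [13], [14] use zero weights. Theorems 2 and 3 instead allow any fixed weight ratio, favor the ones as IMF does, and use only worst-case assumptions. Bhaskara et al. [15] obtain additive guarantees by letting the output have larger rank. Theorem 3 shows that arbitrarily small additive error requires some such relaxation.

Several of our tools are classical. Lemma 1 uses the Fourier argument behind Lindsey's lemma. Lemma 2 uses the Motzkin–Straus theorem [16], a standard source of hardness for polynomial optimization on spheres [17]. Lemma 3 is a routine modification of a theorem of Petrank [18]. Randomized response followed by a singular value decomposition is a standard private baseline [19]. Theorem 4 adapts the guess-a-sketch idea of [12] and known schemes for dense constraint problems [20], [21].

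## VII. Conclusion

The weight at which the quadratic part of the IMF loss has zero sensitivity is also the only weight in $(0,1]$ at which the loss can be minimized efficiently, unless P = NP. For every other weight, the best worst-case excess loss in polynomial time is $\Theta((1-\alpha)|S|)$, and ignoring the weight attains it. Our constant $c$ is very small, and its optimal value remains open. We also do not determine the complexity of exact minimization when $\lambda$ is a positive constant.

## Appendix

### A. Proof of Lemma 1

Let $\tau=2/\sqrt t$, and write block $(u,i)$ of $Y$ as $R_{ui}J+E_{ui}$.

*The blocks are pseudorandom.* The set $A=\{0\le h<t:h<tR_{ui}\}$ has density within $1/t$ of $R_{ui}$. Expand $1_A(h)=\sum_{f\in\mathbb F_t}c_f\omega^{fh}$, where $\omega$ is a primitive $t$-th root of unity. Then $c_0=|A|/t$, and Parseval's identity gives $\sum_f|c_f|\le\sqrt t$. For $f\ne0$, the matrix $(\omega^{f\,j\cdot k})_{j,k}$ is $t$ times a unitary matrix. Therefore

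$$\|E_{ui}\|_{\rm op}\le K/t+t^{3/2}\le\tau K.$$

In particular, each block has density within $\tau$ of $R_{ui}$. This proves the bound on $|S|$.

Any $Z$ with $G_R(Z)\ge0$ satisfies $\alpha\|Z\|_F^2\le2\|R\|_F\|Z\|_F$, and hence

$$\|Z\|_F^2\le4ab/\alpha^2.\tag{4}$$

*Lower bound on $|S|-\mathrm{OPT}_\alpha$.* Let $Z$ attain $g_d(R)$, and repeat each entry over its block. By the density estimate and (4), the resulting gain differs from $K^2g_d(R)$ by at most

$$\tau K^2\sum_{u,i}(2|z_{ui}|+z_{ui}^2)\le\tau K^2(ab+2\|Z\|_F^2)\le9\tau K^2ab/\alpha^2\le\Gamma K^2t^{-1/2}.$$

Factor $Z=P^TQ$ with $\|P\|_F^2=\|Q\|_F^2=\|Z\|_*\le2\sqrt{dab}/\alpha$, and repeat each profile $K$ times. The regularizer is then at most $\lambda K^2(a+b)\|Z\|_*\le\Gamma K^2\lambda$.

*Upper bound.* The regularizer is nonnegative, so $|S|-\mathrm{OPT}_\alpha\le g_d(Y)$. Let $X$ attain $g_d(Y)$. Let $X_{ui}$ be its blocks and $z_{ui}$ their means. The matrix $Z$ has rank at most $d$, since it arises from $X$ by left and right multiplication. Put $\xi_{ui}=\|X_{ui}\|_F/K\ge|z_{ui}|$.

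Within one block, $x^2\ge2xz-z^2$ bounds the gain of each entry by

$$2yx-\big(\alpha+(1-\alpha)y\big)(2xz-z^2).$$

This expression is affine in $y$. With $R_{ui}$ in place of $y$, its sum over all entries of all blocks is $K^2G_R(Z)\le K^2g_d(R)$. The error on block $(u,i)$ is

$$\big\langle E_{ui},\ 2\big(1-(1-\alpha)z_{ui}\big)X_{ui}+(1-\alpha)z_{ui}^2J\big\rangle.$$

Since $\|X_{ui}\|_*\le\sqrt d\,K\xi_{ui}$ and $\|J\|_*=K$, this is at most

$$\tau K^2\big[2\sqrt d(1+\xi_{ui})\xi_{ui}+\xi_{ui}^2\big]\le\tau K^2\sqrt d\,(1+4\xi_{ui}^2).$$

Applying (4) to $Y$ gives $\sum\xi_{ui}^2\le4ab/\alpha^2$. So the total error is at most $17\tau K^2\sqrt d\,ab/\alpha^2\le\Gamma K^2t^{-1/2}$. ■

### B. Proof of Lemma 2

Put $\kappa=(1-\alpha)/(50r^2)$. Index square matrices by the classes, in the order pads, crowds, hubs. Define

$$T=\begin{pmatrix}5I_{d-1}&0&0\\0&3I_r&2I_r\\0&2I_r&0\end{pmatrix},\qquad\psi(Z)^2=\sum_{v,w}M_{vw}Z_{\mathrm{hub}\,v,\,\mathrm{hub}\,w}^2,$$

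$$F(Z)=2\langle T,Z\rangle-\|Z\|_F^2-\kappa\,\psi(Z)^2.$$

The function $\psi$ is a seminorm with $\psi(Z)\le\|Z\|_F$. Let $F^*$ be the maximum of $F$ over matrices of rank at most $d$.

*Step 1: $g_d(R)$ is close to a multiple of $F^*$.* Averaging $X$ over each pair of classes does not increase its rank. By concavity, it does not decrease $G_R$. So we may assume that $X$ equals $\ell Z_{CD}/(\alpha\sqrt{|C||D|})$ on each pair of classes $C,D$, where $\operatorname{rank}Z\le d$. Then

$$\frac\alpha{\ell^2}G_R(X)=\sum_{C,D}\Big[\frac{2R_{CD}\sqrt{|C||D|}}{\ell}Z_{CD}-\Big(1+\frac{1-\alpha}\alpha R_{CD}\Big)Z_{CD}^2\Big].$$

The matrix $R_{CD}\sqrt{|C||D|}/\ell$ equals $T$ outside the hub block, and on that block it has Frobenius norm at most $1/\ell$. The quadratic coefficient equals $1+\kappa M_{vw}$ on the hub block, and it lies in $[1,1+2/(\alpha\ell)]$ elsewhere.

The maximizers of this expression and of $F$ have nonnegative value, so they have norm at most $U=2(\|T\|_F+1)$. It follows that

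$$\Big|\frac\alpha{\ell^2}g_d(R)-F^*\Big|\le\frac{4U^2}{\alpha\ell}\le\frac\kappa{8r^2},\tag{5}$$

where the last inequality holds for a polynomially large $\ell$.

*Step 2: stability of the unweighted optimum.* The matrix $T$ has eigenvalues $5,4,-1$, with multiplicities $d-1,r,r$. Let $E_1,E_2,E_3$ be the projections onto these eigenspaces. The unit vectors in the range of $E_2$ are $f=(0,2z,z)/\sqrt5$ with $\|z\|=1$. Put $Z_f=5E_1+4ff^T$ and $F_0=25(d-1)+16$, and define

$$D(Z)=F_0-2\langle T,Z\rangle+\|Z\|_F^2.$$

Then $D(Z_f)=0$. We claim that for every $Z$ of rank at most $d$ there is an $f$ with

$$\|Z-Z_f\|_F^2\le7D(Z).\tag{6}$$

Choose a projection $\Pi$ of rank $d$ with $\Pi Z=Z$. Then $D(Z)=D_1+\|Z-\Pi T\|_F^2$, where

$$D_1=F_0-\operatorname{tr}(\Pi T^2)=9\operatorname{tr}((I-\Pi)E_1)+15\operatorname{tr}(\Pi E_3).$$

By counting dimensions, the range of $\Pi$ contains a unit vector $e$ with $E_1e=0$. Choose $f$ with $f\cdot e=\|E_2e\|$. Then

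$$1-\|\Pi f\|^2\le1-(f\cdot e)^2=\|E_3e\|^2\le\operatorname{tr}(\Pi E_3).$$

For $\Pi_f=E_1+ff^T$, this gives

$$\|\Pi-\Pi_f\|_F^2=2\operatorname{tr}((I-\Pi)\Pi_f)\le\tfrac29D_1.$$

Since $Z_f=\Pi_fT$, we have $\|Z-Z_f\|_F\le\|Z-\Pi T\|_F+5\sqrt{2D_1/9}$. Cauchy–Schwarz now gives (6), because $1+50/9<7$.

*Step 3: the penalty selects an independent set.* Let $\iota$ be the independence number. The Motzkin–Straus theorem [16] states that the minimum of $x^TMx$ over probability vectors $x$ is $1/\iota$. The hub block of $Z_f$ is $\frac45zz^T$. Taking $x_v=z_v^2$ gives

$$\nu^2:=\min_f\psi(Z_f)^2=\frac{16}{25\iota}.$$

Hence $F^*\ge F_0-\kappa\nu^2$.

Conversely, take $Z$ and $f$ as in (6), and let $h=\|Z-Z_f\|_F$. Then $\psi(Z)\ge\max\{\nu-h,0\}$. As $\nu\le1$, this gives $\psi(Z)^2\ge\nu^2-2h$. Therefore

$$F(Z)\le F_0-h^2/7-\kappa\nu^2+2\kappa h\le F_0-\kappa\nu^2+7\kappa^2.$$

Let $F_1=F_0-16\kappa/(25k)$. If $\iota\ge k$, then $F^*\ge F_1$. If $\iota\le k-1$, then

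$$F^*\le F_1-\frac{16\kappa}{25r^2}+7\kappa^2\le F_1-\frac\kappa{2r^2}.$$

By (5), the lemma holds with $g_0=\frac{\ell^2}\alpha\big(F_1-\frac\kappa{8r^2}\big)$ and $\Lambda=\frac{\ell^2\kappa}{4\alpha r^2}$. ■

### C. Proof of Lemma 3

Petrank [18] proved that bounded-occurrence three-dimensional matching has a hard gap at perfect completeness. That is, for some constants $B\ge3$ and $\eta_0>0$, Lemma 3 holds with $\eta_0$ in place of $\eta_1$ and without the word "clean".

Take such a system on $r_0$ elements. Replace each triple $\{x,y,z\}$ by a gadget with six new elements and five triples:

$$\{x,x_1,x_2\},\quad\{y,y_1,y_2\},\quad\{z,z_1,z_2\},\quad\{x_1,y_1,z_1\},\quad\{x_2,y_2,z_2\}.$$

The new system has $r\le(1+2B)r_0$ elements, with $3\mid r$, and each element lies in at most $B$ triples.

The neighbors of $x_1$ are $x,x_2,y_1,z_1$, and similarly for the other new elements. The neighbors of $x$ are its own copies. So the pairs $(x,x_1)$, $(x_1,x_2)$ and $(x_1,y_1)$ have the unique common neighbors $x_2$, $x$ and $z_1$, respectively. By symmetry, the system is clean.

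A perfect packing of the old system extends to the new one. Use the first three triples in the gadget of each chosen triple, and the last two in every other gadget.

Conversely, suppose a packing of the new system misses $k$ elements. If it covers all six new elements of a gadget, it uses exactly the first three triples or exactly the last two. The gadgets of the first kind form a packing of the old system. An old element missed by this packing is either uncovered, or covered within a gadget that has an uncovered new element. So at most $3k$ old elements are missed. We may take $\eta_1=\eta_0/(3+6B)$. ■

### D. Proof of Lemma 4

In the YES case, let $\Pi$ be block diagonal, with block $J/3$ on each triple of a perfect packing. Each such triple contributes $2/3$ to $\Phi$. The other triples contribute 0, because two triples share at most one element. Thus $\Phi(\Pi)=2r/9$.

Now let $\Pi$ be any projection. For a triple $e=\{u,v,w\}$, put

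$$V_e=(\Pi_{uv}-\Pi_{uw})^2+(\Pi_{uv}-\Pi_{vw})^2+(\Pi_{uw}-\Pi_{vw})^2.$$

Write $v\not\sim u$ if $v$ is neither $u$ nor a neighbor of $u$, and put

$$W_u=(\Pi_{uu}-\tfrac13)^2+\sum_{v\not\sim u}\Pi_{uv}^2.$$

Each pair of neighbors lies in exactly one triple, and $\|\Pi\|_F^2=\operatorname{tr}\Pi$. Expanding the squares therefore gives

$$\Delta:=\sum_uW_u+\sum_eV_e=\tfrac13\operatorname{tr}\Pi+\tfrac r9-\Phi(\Pi).\tag{7}$$

We construct a packing that misses $O(\Delta)$ elements.

Let $\zeta=1/(400B)$. Call $u$ *good* if $W_u+\sum_{e\ni u}V_e\le\zeta^2$. Call it *safe* if it and all its neighbors are good. At most $3\Delta/\zeta^2$ elements are not good, so at most $3(2B+1)\Delta/\zeta^2$ are unsafe.

Let $u$ be safe, let $e=\{u,v,w\}$ be a triple, and put $x=\Pi_{uv}$. From $\Pi^2=\Pi$,

$$x=x(\Pi_{uu}+\Pi_{vv})+\Pi_{uw}\Pi_{vw}+\sum_{j\notin e}\Pi_{uj}\Pi_{vj}.$$

The rows of $\Pi$ have norm at most 1. So the first term is within $2\zeta$ of $2x/3$, and the second is within $2\zeta$ of $x^2$. Since the system is clean, each $j\notin e$ has $j\not\sim u$ or $j\not\sim v$. By Cauchy–Schwarz, the last sum has absolute value at most $2\zeta$.

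It follows that $|x(x-\frac13)|\le6\zeta$. One of the two factors has absolute value at least $1/6$, so $x$ is within $36\zeta$ of $0$ or $1/3$. Hence the three off-diagonal values of $\Pi$ on $e$ are all within $37\zeta$ of $0$, or all within $37\zeta$ of $1/3$. In the second case, call $e$ *heavy*.

Suppose the safe element $u$ lies in $h$ heavy triples. Consider the identity $\Pi_{uu}-\Pi_{uu}^2=\sum_{v\ne u}\Pi_{uv}^2$. Its left side is within $\zeta$ of $2/9$. Its right side is within $\zeta^2+74B\zeta$ of $2h/9$. Since $76B\zeta<2/9$, we get $h=1$.

So the heavy triples consisting of safe elements form a packing. Every element it misses is unsafe or has an unsafe neighbor. There are at most $3(2B+1)^2\Delta/\zeta^2$ such elements. In the NO case this forces $\Delta\ge\eta_2r$, for any positive rational $\eta_2\le\eta_1\zeta^2/(3(2B+1)^2)$. Eq. (7) completes the proof. ■

### E. Proof of Lemma 5

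In this proof, put $\kappa=(1-\alpha)\theta/2\le1/2$. Since $\alpha+(1-\alpha)\rho=2\rho$, entry $(u,s)$ has weight $2\rho(1+\kappa s_u)$. Substitute

$$X=\tfrac12\big(J+(\theta-\kappa)H\big).$$

The ranks of $X$ and $H$ differ by at most 1. Let $h$ be the column of $H$ belonging to the outcome $s$, and let $D_s=\operatorname{diag}(s)$. Expanding and using $\mathbb Es=0$ gives

$$G_R(X)=\frac{\rho b}2\big[r+(\theta-\kappa)^2F(H)\big],\qquad F(H)=\mathbb E\big[2s\cdot h-\|h\|^2-\kappa h^TD_sh\big].\tag{8}$$

Let $\Pi$ project onto a space containing the columns of $H$. Write $h=\Pi s+z$, with $z$ in that space. The quantity inside the expectation in (8) equals

$$\|\Pi s\|^2-\kappa(\Pi s)^TD_s\Pi s-\big[\|z\|^2+2\kappa z^TD_s\Pi s+\kappa z^TD_sz\big].$$

The bracket is at least $\frac12\|z\|^2-2\kappa\|z\|\|\Pi s\|\ge-2\kappa^2\|\Pi s\|^2$. By (3), $\mathbb E\|\Pi s\|^2=\operatorname{tr}\Pi$ and

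$$\mathbb E\big[(\Pi s)^TD_s\Pi s\big]=\sum_{u,v,w}\Pi_{uv}\Pi_{uw}\,\mathbb E[s_us_vs_w]=-\gamma\Phi(\Pi).$$

So the choice $h=\Pi s$ gives $F(H)=\operatorname{tr}\Pi+\kappa\gamma\Phi(\Pi)$, and every choice satisfies

$$F(H)\le(1+2\kappa^2)\operatorname{tr}\Pi+\kappa\gamma\Phi(\Pi).\tag{9}$$

Put $F_0=r/3+2\kappa\gamma r/9$. In the YES case, take $\Pi$ from Lemma 4 and $h=\Pi s$. Then $\operatorname{rank}X\le r/3+1=d$ and $F(H)=F_0$.

In the NO case, let $\operatorname{rank}X\le d$, and let $\Pi$ project onto the column space of $H$. Then $\operatorname{tr}\Pi\le\min\{r,\ r/3+2\}$. By (9), Lemma 4 and $\gamma\eta_2=2\theta$,

$$F(H)\le F_0+3+2\kappa^2r-2\kappa\theta r\le F_0-\kappa\theta r/2.$$

The last step uses $2\kappa\le\theta$ and $\kappa\theta r\ge6$.

Let $g_0$ be the value of $G_R$ in (8) at $F=F_0$. Since $\theta-\kappa\ge\theta/2$, the gap is at least

$$\frac{\rho b}2\cdot\frac{\theta^2}4\cdot\frac{\kappa\theta r}2=\frac{(1-\alpha)\theta^4|R|}{32}.\qquad■$$

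### F. Proof of Theorem 4

*(a)* We may assume that $S\neq\emptyset$ and $d\le n$. Since $\lambda=0$, we may also assume that an optimal $P$ satisfies $PP^T=I$. For item $i$, put

$$n_i=\sum_uy_{ui},\qquad v_i=\sum_uy_{ui}p_u,\qquad A_i=\alpha I+(1-\alpha)\sum_uy_{ui}p_up_u^T.$$

Then $\alpha I\preceq A_i\preceq I$. The optimal item profile is $q_i=A_i^{-1}v_i$, and $\|q_i\|\le\sqrt{n_i}/\alpha$.

Sample $k$ users independently with probabilities $\pi_u=\|p_u\|^2/(2d)+1/(2n)$. Estimate the sums in $v_i$ and $A_i$ by inverse-probability weighting. This gives $\hat v_i$ and $\hat A_i\succeq\alpha I$ with

$$\mathbb E\|\hat v_i-v_i\|^2\le2dn_i/k,\qquad\mathbb E\|\hat A_i-A_i\|_F^2\le2d^2/k.$$

Let $\hat q_i=\hat A_i^{-1}\hat v_i$, so that $\hat q_i-q_i=\hat A_i^{-1}\big(\hat v_i-v_i-(\hat A_i-A_i)q_i\big)$. The excess loss of $(P,\hat Q)$ is at most $\sum_i\|\hat q_i-q_i\|^2$. Its expectation is at most $8d^2|S|/(\alpha^4k)$. For a large constant $k$, some sample therefore gives excess loss at most $\eta|S|/2$.

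The matrix $\hat Q$ depends only on $Y$, the sampled users and their profiles. Since $\pi_u\ge1/(2n)$ and $\hat A_i\succeq\alpha I$, its Lipschitz constant in these profiles is polynomially bounded on $[-1,1]^{dk}$. Rounding them to a grid of inverse-polynomial mesh thus adds at most $\eta/2$ to the loss. Enumerate all samples and all grid values. For each resulting $\hat Q$, solve for $P$ by least squares, and return the best pair.

*(b)* Eq. (1) gives

$$L_\alpha(P,Q)\ge|S|+2\big(\alpha\lambda\sqrt{nm}-\sqrt{|S|}\big)\|P\|_F\|Q\|_F.$$

So zero profiles are optimal unless $|S|>\alpha^2\lambda^2nm$. It therefore suffices to achieve excess loss $\eta'nm$ for any constant $\eta'>0$.

At an optimum, each profile has squared norm at most $1/\lambda$, by comparison with the zero profile [1, Lemma 1]. Multiply all profiles by a $k\times d$ matrix of independent $\mathcal N(0,1/k)$ entries. This preserves squared norms and inner products in expectation, and each inner product has variance at most $2/(\lambda^2k)$. Restricting to dimension $\min\{d,k\}$ thus raises the optimum by at most $2nm/(\lambda^2k)$. Take $k$ to be a large constant. Optimal profiles in that dimension are again bounded, so rounding them to a sufficiently fine net of constant size costs an arbitrarily small multiple of $nm$.

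What remains is a sum of bounded pairwise costs over a constant alphabet. On $v$ variables, such a sum can be minimized within $\eta''v^2$ in randomized polynomial time, for any constant $\eta''>0$ [20], [21]. Apply this after making $m$ copies of each user and $n$ copies of each item. Best responses, first for users and then for items, make all copies agree without increasing the cost. Dividing by $nm$ leaves an error of $4\eta''nm$ in the original instance. ■
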